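# Sharp Rates for Nonparametric Maximum Likelihood Prediction and Deconvolution in Random Abstract Parabolic Systems with Gaussian Noise, with Application to Transdermal Alcohol Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The responses of $m$ independent random linear parabolic systems to a laboratory input are observed on $[0,T]$ in Gaussian white noise of a fixed, known level. The systems obey known uniform bounds, but their state spaces and random coefficients may be infinite dimensional. For inputs that start like $t^r$, we show that the minimax squared Hellinger risk for the law of the noisy response, over all such systems, is $m^{-1}\exp\{(K+o(1))(\log m)^{2/3}\}$ with an explicit $K$. We also find the exact minimax exponent for predicting that law under an input that starts like $t^{r'}$ and lasts until time $T'$. The nonparametric maximum likelihood estimator attains both rates without regularization. Given a prior on the input, it also deconvolves the input of an uncalibrated subject with the best possible worst-case regret exponent. The main tool is a theorem that lifts Hölder stability of mean responses to Hellinger stability of response distributions. For alcohol transport through skin with bounded measurable random coefficients, we obtain nearly parametric rates for all bounded inputs when $T'\le T$. This holds for discrete records with polynomially many readings of fixed total precision.

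**Keywords:** Nonparametric maximum likelihood · Mixed effects model · Minimax rate · Random partial differential equations · Kolmogorov widths · Deconvolution · Alcohol biosensor

## 1 Introduction

A wearable alcohol biosensor records transdermal alcohol concentration (TAC), whereas clinicians need breath alcohol concentration (BrAC). The two are linked by diffusion through the skin, which varies from one wearer to the next. The population approach [20] fits a distribution of skin parameters to a laboratory cohort. It then uses that distribution in the field to convert TAC into BrAC, with an error band, for a wearer who was never calibrated.

A model with input $u$ (BrAC) and output $y$ (TAC) is

$$
\begin{aligned}
&q_3(\xi)x_t=(q_1(\xi)x_\xi)_\xi-q_4(\xi)x,\quad 0<\xi<1,\qquad x(0,\cdot)=0,\\
&(q_1x_\xi)(t,0)=q_5x(t,0),\qquad (q_1x_\xi)(t,1)=q_2u(t),\qquad y(t)=x(t,0).
\end{aligned}\tag{1}
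$$

Asserian, Luczak and Rosen [1] take $q_1$ constant, $q_3=q_5=1$ and $q_4=0$. They estimate the law of $(q_1,q_2)$ by the mixed effects nonparametric maximum likelihood estimator (NPMLE) of Mallet [17]. They prove existence, consistency under an identifiability hypothesis, and convergence of finite dimensional approximations. They test the fit on new drinking episodes and name deconvolution as the next step.

Consistency does not say how fast this procedure improves as the cohort grows, and there are three reasons to expect it to be slow. Recovering a mixing distribution under Gaussian noise has logarithmic worst-case rates, even on the line [5]. The coefficients in (1) are infinite dimensional. Finally, field inputs differ from laboratory inputs.

We show that the rates for prediction and deconvolution are nevertheless polynomial. Consider all abstract parabolic systems with given bounds and analyticity angle $\omega$, where $\omega=\pi/2$ for symmetric systems. Let the noise be white and Gaussian with a fixed level. Suppose the laboratory input starts like $t^r$ on $[0,T]$ and the field input starts like $t^{r'}$ on $[0,T']$, in the sense defined in Section 6. The minimax squared Hellinger risk for the law of a laboratory record is

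$$
\frac1m\exp\Big\{\Big[\frac32\Big(\frac{\zeta(3)}{\pi\omega(2r+1)}\Big)^{1/3}+o(1)\Big](\log m)^{2/3}\Big\}.\tag{2}
$$

For the law of a field record it is $m^{-\gamma+o(1)}$, where

$$
\gamma=\min\Big\{\frac{2r'+1}{2r+1},\ \frac2\pi\arcsin\Big(\min\{1,T/T'\}^{\pi/(2\omega)}\Big)\Big\}.\tag{3}
$$

A single NPMLE attains all these rates. The exponent $\gamma$ also governs deconvolution with a known prior on the input. For (1), the upper bounds hold with the first term in (3) removed.

Earlier work on the NPMLE in nonlinear mixed models includes the consistency theorem of [6]. For Gaussian mixtures in a fixed dimension $d$, nearly parametric rates go back to [12,19], and polynomial rates for smoothed mixing distributions in discrete models appear in [13]. Wang and Li [22] proved the sharp rate $(\log m)^d/m$ for sub-Gaussian mixing laws, and Chen and Wu [7] found the minimax rate for compact support when $d=1$. Bounds of this kind say nothing when $d$, here the number of readings, exceeds $\log m$. Jia, Polyanskiy and Wu [14] characterize minimax rates by a local entropy, which then has to be evaluated. For a single completely monotone function, Brown and Grabovsky [3] found the extrapolation exponent $(2/\pi)\arcsin(T/T')$. Our contributions are the sharp infinite dimensional rate and the passage from deterministic stability exponents to whole populations.

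The paper is organized as follows. Section 2 collects the results we cite, and Section 3 defines the statistical model. Section 4 finds the rate of the NPMLE, and Section 5 proves the transfer theorem. Section 6 proves (2), (3) and the deconvolution bounds. Section 7 treats (1) with discrete readings and subject-specific inputs, and Section 8 discusses the scope of the results.

## 2 Hellinger Metric Framework

For nonnegative integrable functions let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The bracketing entropy $\mathcal E(z)$ of a family of densities is the logarithm of the least number of brackets $[l,u]$ with $H(l,u)\le z$ that cover it. The Kolmogorov widths of a subset $\mathcal K$ of a Hilbert space are

$$d_n(\mathcal K)=\inf_{\dim V\le n}\ \sup_{x\in \mathcal K}\operatorname{dist}(x,V).$$

The letters $C$ and $c_0$ denote positive constants that may change from line to line. We use four known results.

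**R1** (Wong and Shen [23, Theorem 1]). There are universal $c_1,\dots,c_4>0$ with the following property. Take $m$ i.i.d. observations from $p_0$ and suppose
$$\int_{x^2/256}^{\sqrt2x}\mathcal E(z/c_3)^{1/2}dz\le c_4\sqrt m\,x^2.$$
Then, outside an event of probability at most $4e^{-c_2mx^2}$, every $p$ in the family with $H(p,p_0)\ge x$ has likelihood ratio against $p_0$ at most $e^{-c_1mx^2}$.

**R2** (Kohlbecker; [2, Theorem 4.12.1]). Let $n(x)$ be nondecreasing and vanish on a left half-line. If $\log\int e^{-\beta x}dn(x)\sim A\beta^{-2}$ as $\beta\downarrow0$, then $\log n(x)\sim3(A/4)^{1/3}x^{2/3}$ as $x\to\infty$.

A Blaschke product of degree $n$ is a function $B(z)=\prod_{k=1}^n(z-z_k)/(z+\bar z_k)$ with $\operatorname{Re}z_k>0$.

**R3** (Ganelius; [21, Theorem 4.2]). For $p>0$ and large $n$, some such product with positive zeros satisfies $\max_{[0,1]}x^p|B(x)|\le C_pe^{-\pi\sqrt{pn}}$.

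**R4** (Fisher and Micchelli [11]). Let $\mu$ be a finite positive measure with compact support in the open right half-plane. The $n$-width of the unit ball of $H^\infty$ in complex $L^2(\mu)$ is the infimum of $\|B\|_{L^2(\mu)}$ over Blaschke products of degree at most $n$.

## 3 The Mathematical Model

Let $Q$ be a compact metric space, $E$ a real separable Hilbert space, and $\theta:Q\to E$ a continuous map, called the *signal*. We observe

$$Y_i=\theta(\mathbf q_i)+W_i,\qquad i=1,\dots,m.$$

The $\mathbf q_i$ are i.i.d. with law $P_0\in\mathcal P(Q)$, and the $W_i$ are independent standard white noises, independent of the $\mathbf q_i$. Thus the errors in any orthonormal coordinates are i.i.d. $N(0,1)$. Consider the following assumptions, where $c>0$.

**A1.** $d_n(\theta(Q))\le\bar d_n$ for all $n\ge0$, where $\bar d_n>0$ and $-\log\bar d_n\sim c\sqrt n$.

**A2.** $\theta(Q)$ is convex and symmetric about $0$, and $-\log d_n(\theta(Q))\sim c\sqrt n$.

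We always assume A1. In particular $|\theta|\le R:=\bar d_0$.

**Lemma 1.** *There are orthonormal coordinates carrying $\theta(Q)$ in which $|\theta_j|\le a_j:=3j\bar d_{j-1}$ for all $j\ge 1$.*

*Proof.* Choose subspaces $V_n$ of dimension at most $n$ that approximate $\theta(Q)$ within $2\bar d_n$. The vectors with
$$\|x\|_*^2=\sum_{n\ge0}\frac{\operatorname{dist}(x,V_n)^2}{(n+1)^2\bar d_n^{\,2}}<\infty$$
form a Hilbert space, and $\|\theta(q)\|_*\le3$. The inclusion of this space into $E$ is within $(n+1)\bar d_n$ of an operator of rank at most $n$. It is therefore compact, with $j$th singular value at most $j\bar d_{j-1}$. Use its singular vectors in $E$, appending zero coordinates if there are finitely many. ∎

Let $\mathbb G$ be the law of pure noise and $\mathfrak h_\alpha$ the orthonormal Hermite polynomials, indexed by finitely supported multi-indices. The density of one record relative to $\mathbb G$ is

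$$
L_P(Y)=\int_Qe^{\langle\theta,Y\rangle-|\theta|^2/2}dP=\sum_\alpha c_\alpha(P)\mathfrak h_\alpha(Y),\qquad c_\alpha(P)=\int_Q\frac{\theta^\alpha}{\sqrt{\alpha!}}\,dP.\tag{4}
$$

We have $|c_\alpha(P)|\le w_\alpha:=a^\alpha/\sqrt{\alpha!}$ and $\sum w_\alpha<\infty$. So, off one null set, (4) converges uniformly in $P$, and $L_P(Y)$ is continuous in $P$ for the Prohorov metric.

An *NPMLE* is any measurable $\hat P$ whose log-likelihood $\sum_i\log L_{\hat P}(Y_i)$ is within $1$ of the maximum over $\mathcal P(Q)$. One can be selected from a countable dense set.

Write $H(P,P')=H(L_P,L_{P'})$ and $F(P,P')=\|L_P-L_{P'}\|_{L^2(\mathbb G)}$. Parseval's identity gives the standard moment tensor formula (compare [10])

$$
F^2(P,P')=\sum_{k\ge1}\frac1{k!}\Big|\int\theta^{\otimes k}d(P-P')\Big|^2.\tag{5}
$$

**Lemma 2.** *Let $\Psi(x)=Cx\exp(C\sqrt{\log(1/x)})$, with $C$ large depending only on $R$. For $0<x\le1/2$:*

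1. *if $F(P,P')\le x$, then $H^2(P,P')\le \mathrm{KL}(L_P\|L_{P'})\le\Psi(x)^2$;*
2. *if $H(P,P')\le x$, then $F(P,P')\le\Psi(x)$;*
3. *if $D\ge0$ and $\|D\|_2\le x$, then $H((L_P-D)_+,L_P+D)\le\Psi(x)$.*

*In particular, $H\le C_\eta F^{1-\eta}$ and $F\le C_\eta H^{1-\eta}$ for $0<\eta<1$.*

*Proof.* Write $L=L_P$ and $L'=L_{P'}$. Jensen's inequality gives $\int L^p\,d\mathbb G\le e^{p^2R^2}$ for $|p|\ge1$. Hence $\mathbb G(|\log L|>t)\le2e^{-t^2/(4R^2)}$ for $t\ge2R^2$. With $t=C(1+\sqrt{\log(1/x)})$, the event $\Omega$ on which $|\log L|$ or $|\log L'|$ exceeds $t$ has probability at most $x^4$. Off $\Omega$,
$$(L-L')^2/L'\le e^t(L-L')^2,\qquad (L-L')^2\le4e^t(\sqrt L-\sqrt{L'})^2.$$
On $\Omega$, both left sides have integral at most $Cx^2$, by Cauchy–Schwarz and the moment bound. Since $\mathrm{KL}\le\chi^2$, parts 1 and 2 follow.

In part 3 the integrand is at most $4D^2/(L+D)$. This is at most $4e^tD^2$ off $\Omega$ and at most $4D$ on $\Omega$, and $\int_\Omega D\,d\mathbb G\le x^3$. ∎

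## 4 Rate of Convergence of the Maximum Likelihood Estimator

We first count the coefficients in (4) that can be large. The count resembles Wright's formula for plane partitions [24].

**Lemma 3.** *Let $a_j>0$ satisfy $-\log a_j\sim c\sqrt j$, and let $N(\varepsilon)$ count the $\alpha$ with $w_\alpha=a^\alpha/\sqrt{\alpha!}\ge\varepsilon$. Then*
$$\log N(\varepsilon)\sim\kappa(\log(1/\varepsilon))^{2/3},\qquad\kappa=3\big(\zeta(3)/(2c^2)\big)^{1/3}.$$

*Proof.* We have $\log\sum_\alpha w_\alpha^\beta=\sum_j\log\sum_{k\ge0}(a_j^k/\sqrt{k!})^\beta$. Fix $c'<c$. Finitely many terms are $O(\log(1/\beta))$, and the others are at most $-\log(1-e^{-\beta c'\sqrt j})$. These sum to at most
$$\int_0^\infty-\log(1-e^{-\beta c'\sqrt x})\,dx=\frac{2\zeta(3)}{(\beta c')^2}.$$
For fixed $x>0$ and $j=\lceil x/\beta^2\rceil$, we have $(a_j^k/\sqrt{k!})^\beta\to e^{-kc\sqrt x}$ as $\beta\downarrow 0$. Fatou's lemma gives the matching lower bound. Apply R2 with $A=2\zeta(3)/c^2$. ∎

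**Theorem 1.** *Let $K=\frac32(\zeta(3)/c^2)^{1/3}$. Under A1, every NPMLE satisfies*
$$\sup_{P_0}\mathbb E H^2(\hat P,P_0)\le m^{-1}\exp\{(K+o(1))(\log m)^{2/3}\},$$
*where the $o(1)$ depends only on $(\bar d_n)$. Under A2, the reverse inequality holds for every estimator of the law of $Y_1$.*

*Proof. Upper bound.* We match moments, in the spirit of [12]. Divide each $[-w_\alpha,w_\alpha]$ into $\lceil w_\alpha/\varepsilon\rceil$ equal intervals. Classify the measures $P$ by the intervals containing their coefficients $c_\alpha(P)$. The logarithm of the number of classes is at most $N(\varepsilon)\log(C/\varepsilon)$. Within a class,
$$|L_P-L_{P'}|\le D:=2\sum_\alpha\min(w_\alpha,\varepsilon)|\mathfrak h_\alpha|,\qquad\|D\|_2\le2\int_0^\varepsilon N(x)\,dx=\varepsilon^{1+o(1)}.$$
By Lemma 2, each class lies in a bracket of Hellinger size at most $\varepsilon^{1+o(1)}$. Hence, for every $\kappa'>\kappa$,
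$$\mathcal E(z)\le C\exp\{\kappa'(\log_+(1/z))^{2/3}\}.\tag{6}$$
Since $t^{2/3}$ is subadditive, the integral in R1 is at most $Cx\exp\{\frac12\kappa'(\log(1/x))^{2/3}\}$. So for any $\kappa''>\kappa'$ and large $m$, R1 applies with $x^2=m^{-1}\exp\{\kappa''(\frac12\log m)^{2/3}\}$. It gives $H(\hat P,P_0)\le x$ with probability at least $1-1/m$. Finally, $2^{-2/3}\kappa=K$.

*Lower bound.* We perturb a mixing law by orthogonal polynomials, as is done in fixed dimension in [15]. A determinant will show that enough of the perturbations are visible.

Write $d_n=d_n(\theta(Q))$. Choose successively $f_j\in\theta(Q)$ at distance exactly $d_{j-1}$ from the span of its predecessors. This is possible by the definition of width, after shrinking towards $0$. Let $e_j$ be the Gram–Schmidt vectors. Put $g_j=f_j/(2j^2)$ and redefine $a_j=d_{j-1}/(4j^2)$, so that $\langle g_j,e_j\rangle=2a_j$.

Fix a small $\eta>0$ and put $\varepsilon=m^{-1/2+\eta}$. Let $\Lambda=\{\alpha\ne0:w_\alpha\ge\varepsilon\}$ and $n=|\Lambda|$. By Lemma 3, $n=m^{o(1)}$. Let $J$ be the largest coordinate used in $\Lambda$. For $\phi$ uniform on $[0,\pi]^J$, put
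$$X=\sum_{j\le J}g_j\cos\phi_j\in\theta(Q),\qquad T_\beta=\prod_j\cos(\beta_j\phi_j).$$
If $b\in\mathbb R^\Lambda$ and $|b|\le n^{-1/2}$, then $1+\sum b_\beta T_\beta$ is a probability density for $\phi$. The resulting law of $X$ is the image of some $P_b\in\mathcal P(Q)$. The map $b\mapsto L_{P_b}$ is affine. In the coordinates $e_j$, its linear part acts on the Hermite coefficients indexed by $\Lambda$ through the matrix
$$\mathsf M_{\alpha\beta}=\mathbb E[X^\alpha T_\beta]/\sqrt{\alpha!}.$$

Now $X^\alpha$ is homogeneous of degree $|\alpha|$ in the variables $\cos\phi_j$. The monomial with exponent $\alpha$ has coefficient $2^{|\alpha|}a^\alpha$, and every other exponent $\alpha'$ that occurs has $\sum j\alpha'_j>\sum j\alpha_j$. Also, $\mathbb E[(\cos\phi)^{\alpha'}T_\beta]$ vanishes unless $\beta\le\alpha'$ coordinatewise, and equals $2^{-|\beta|}$ when $\beta=\alpha'$. Order $\Lambda$ by increasing degree, and within each degree by decreasing $\sum j\alpha_j$. Then $\mathsf M$ is triangular with diagonal $(w_\alpha)$, so $\det\mathsf M\ge\varepsilon^n$.

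Each column of $\mathsf M$ has norm at most $e^{R^2/2}$, because $\sum_\alpha X^{2\alpha}/\alpha!=e^{|X|^2}$. Thus $\|\mathsf M\|\le1/\varepsilon$ for large $m$. If exactly $n'$ singular values are at least $\varepsilon/e$, then $\varepsilon^n\le\varepsilon^{-n'}(\varepsilon/e)^{n-n'}$, so
$$n'\ge\frac n{1+2\log(1/\varepsilon)}.$$
The densities $L_{P_b}$ therefore include an $n'$-dimensional $L^2(\mathbb G)$ ball of radius $\varepsilon/(e\sqrt n)$.

Put $\Delta=\exp\{-(\log m)^{3/5}\}$ and $x=\Delta\sqrt{n'/m}$. For large $m$, $x$ is smaller than this radius. A volume argument gives $2^{n'}$ densities whose mutual $F$-distances lie in $[x/2,2x]$. By Lemma 2, their $m$-fold Kullback–Leibler divergences are at most $m\Psi(2x)^2=o(n')$. Their Hellinger distances exceed $\Delta x$, since $\Psi(\Delta x)<x/2$. Fano's inequality bounds the minimax risk below by $c_0\Delta^4n'/m$. Lemma 3 gives $\log n'\sim\kappa((\frac12-\eta)\log m)^{2/3}$. Let $\eta\downarrow0$. ∎

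## 5 Transfer to a Second Experiment

Let $\theta':Q\to E'$ be a second signal, with distances $H'$ and $F'$. The hypothesis of the next theorem involves only mean signals, while its conclusion concerns entire distributions.

**Theorem 2.** *Let $\theta$ and $\theta'$ satisfy A1, and let $0<\gamma\le1$. Suppose that*
$$\Big|\int\theta'\,d\nu\Big|\le C_0\Big|\int\theta\,d\nu\Big|^\gamma\tag{7}$$
*for all signed measures with total variation norm $\|\nu\|\le1$. Then for every $0<\gamma'<\gamma$,*
$$H'(P,P')\le C\,H(P,P')^{\gamma'}\qquad\text{for all }P,P'\in\mathcal P(Q).$$
*The constant depends only on $C_0,\gamma,\gamma'$ and the two sequences in A1.*

*Proof.* We use a dyadic decomposition from real interpolation [16]. Let $f$ be a coordinate of $\theta'$. By (7) and the weighted arithmetic–geometric mean inequality, for integers $l\ge0$ and $\|\nu\|\le1$,
$$\Big|\int f\,d\nu\Big|\le C_02^{l(1-\gamma)}\Big|\int\theta\,d\nu\Big|+C_02^{-l\gamma}.$$
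By Hahn–Banach separation in $C(Q)$, the distance from $f$ to the convex set $\{\langle g,\theta\rangle:|g|\le C_02^{l(1-\gamma)}\}$ is at most $C_02^{-l\gamma}$. Taking differences of successive approximants gives
$$f=\sum_{l\ge0}\langle g_l,\theta\rangle,\qquad|g_l|\le C2^{l(1-\gamma)},\qquad\sup_Q|\langle g_l,\theta\rangle|\le C2^{-l\gamma}.\tag{8}$$

Let $\nu=(P-P')/2$ and $\mu_k=|\int\theta^{\otimes k}d\nu|$, and define $\mu_k'$ likewise. Fix $\gamma'<\gamma_2<\gamma_1<\gamma$. Expand a product of $k$ coordinates of $\theta'$ using (8). A term whose indices sum to $l$ has $\nu$-integral bounded in absolute value by
$$C^k\min\{2^{l(1-\gamma)}\mu_k,\ 2^{-l\gamma}\}\le C^k\mu_k^{\gamma_1}2^{-l(\gamma-\gamma_1)}.$$
Summing $k$ geometric series yields
$$\Big|\int\theta'_{j_1}\cdots\theta'_{j_k}\,d\nu\Big|\le C^k\mu_k^{\gamma_1}.$$

In the coordinates of Lemma 1 for $\theta'$, the same integral is at most $a'_{j_1}\cdots a'_{j_k}$. Take the geometric mean of these two bounds with weights $1-\eta=\gamma_2/\gamma_1$ and $\eta$, then square and sum over $j_1,\dots,j_k$. Since $\sum_j(a'_j)^{2\eta}<\infty$, we obtain $\mu'_k\le C^k\mu_k^{\gamma_2}$.

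By (5), $\mu_k\le\sqrt{k!}\,F$. Therefore
$$(F')^2\le4F^{2\gamma_2}\sum_{k\ge1}\frac{C^{2k}}{(k!)^{1-\gamma_2}}.$$
The series converges because $\gamma_2<1$. Lemma 2 completes the proof. ∎

## 6 Abstract Parabolic Systems

Let $\mathcal V\hookrightarrow\mathcal H\hookrightarrow\mathcal V^*$ be a real Gelfand triple, $a$ a bilinear form on $\mathcal V$, and $\mathbf B,\mathbf C\in\mathcal V^*$. Consider
$$\langle\dot x,\psi\rangle+a(x,\psi)=u(t)\,\mathbf B\psi\quad(\psi\in\mathcal V),\qquad x(0)=0,\qquad y=\mathbf Cx.$$
Fix $\omega\in(0,\pi/2]$, $\lambda\ge0$ and $M>0$, and assume the following.

**B1. (Boundedness and coercivity)** The form $a$ is bounded, and $\|\psi\|_a^2=a(\psi,\psi)+(\lambda+1)|\psi|_{\mathcal H}^2$ defines an equivalent norm on $\mathcal V$.

**B2. (Sector)** After complexification, $a(\psi,\psi)+\lambda|\psi|_{\mathcal H}^2$ lies in the closed sector $|\arg z|\le\pi/2-\omega$.

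**B3. (Gain)** $\|\mathbf B\|\,\|\mathbf C\|\le M$ in the norm dual to $\|\cdot\|_a$.

Every uniformly bounded and coercive family, as in [1], satisfies B1–B3 for some $\omega,\lambda,M$. The spaces may vary from one system to another.

The transfer function is $G(s)=\mathbf Cx_s$, where $a(x_s,\cdot)+s(x_s,\cdot)_{\mathcal H}=\mathbf B$. Let $0<\varphi<\omega$ and $s=\lambda+1+z$ with $|\arg z|\le\pi/2+\varphi$. By B2,
$$\big|a(\psi,\psi)+s|\psi|^2_{\mathcal H}\big|\ge\sin(\omega-\varphi)\|\psi\|_a^2.$$
The Lax–Milgram theorem shows that $G$ is holomorphic and that, with $M_\varphi=M/\sin(\omega-\varphi)$,
$$|G(\lambda+1+z)|\le M_\varphi\qquad\text{for }|\arg z|\le\pi/2+\varphi,\quad 0<\varphi<\omega.\tag{9}$$

The data depend on a system only through $G$, so we use $G$ as the parameter. A *sectorial family* is a set $Q$ of holomorphic functions, real on the real axis, that satisfies (9) for some constants $M_\varphi$ and is compact for locally uniform convergence. Let $Q_*$ be the closure of the transfer functions of all systems satisfying B1–B3. It is a sectorial family by Montel's theorem, and it is symmetric. It is also convex: rescale two systems so that $\|\mathbf B_i\|=\|\mathbf C_i\|$, and take their direct sum with weights $\sqrt t$ and $\sqrt{1-t}$ on both functionals.

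Let $k_r(t)=t^r/r!$ for integers $r\ge0$. An input has *order $r$* if $u=k_r*\rho$ for a finite signed measure $\rho$ on $[0,T]$. The order is *exact* if $\rho(\{0\})\neq0$. Zero-order hold inputs with a nonzero first value have exact order $0$. Piecewise linear curves that leave zero with nonzero slope have exact order $1$.

When the order is exact, convolution with $\rho$ is invertible on $L^2(0,T)$. Indeed, in the norm $\|e^{-bt}f\|_2$, convolution with the part of $\rho$ off $0$ has norm tending to zero as $b\to\infty$.

The response to $k_r*\rho$ is $\rho*y_r$, where $y_r$ has Laplace transform $s^{-r-1}G(s)$. Thus $y_{r+1}=\int_0^ty_r$. Write $S_\varphi=\{t\ne0:|\arg t|<\varphi\}$. For $\varphi<\varphi'<\omega$, invert the transform along the boundary of $\lambda+1+\{|z|>1/|t|,\ |\arg z|<\pi/2+\varphi'\}$. This shows that $y_r$ is holomorphic on $S_\omega$, with
$$|y_r(t)|\le C_\varphi|t|^re^{(\lambda+1)|t|}\qquad(t\in S_\varphi)\tag{10}$$
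uniformly over a sectorial family. By dominated convergence, $G\mapsto y_r\in L^2(0,T)$ is continuous.

The next lemma is an approximate converse to (10).

**Lemma 4.** *Let $\omega<\varphi<\pi$ and $0<\eta<1$. Let $f$ be holomorphic on $S_\varphi$ and real on $(0,\infty)$, with $|f(t)|\le\min\{|t/\tau|^\eta,|t/\tau|^{-\eta}\}$ for some $\tau>0$. Then $c_0t^rf(t)$ is the response $y_r$ of a system satisfying B1–B3, where $c_0>0$ does not depend on $f$ or $\tau$.*

*Proof.* Put $G(s)=s^{r+1}\int_0^\infty e^{-st}t^rf(t)\,dt$ and $\beta=\pi/2+\omega$. Rotating the ray of integration continues $G$ to $|\arg s|\le\beta$, with
$$|G(s)|\le C\min\{|\tau s|^\eta,|\tau s|^{-\eta}\}.$$
When $\beta=\pi$, the two sides of the negative axis are kept distinct. For $s>0$, Cauchy's formula on this sector gives
$$G(s)=\operatorname{Re}\int_0^\infty\frac{g(x)}{s+p(x)}dx,\qquad p(x)=-xe^{i\beta},\qquad g(x)=\frac{e^{i\beta}G(xe^{i\beta})}{\pi i}.$$

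Regard $\mathcal H=L^2((0,\infty);\mathbb C)$ as a real Hilbert space, and let $\mathcal V$ carry the weight $1+x$. Define
$$a(\chi,\psi)=\operatorname{Re}\int p\chi\bar\psi,\qquad\mathbf B\psi=\operatorname{Re}\int|g|^{1/2}\bar\psi,\qquad\mathbf C\psi=\operatorname{Re}\int g|g|^{-1/2}\psi.$$
For $s>0$ we get $x_s=|g|^{1/2}/(s+p)$, so the transfer function is $G$. Multiplication by $p(x)$ is $x$ times a plane rotation through an angle of size $\pi/2-\omega$. This gives B1 and B2. Finally,
$$\|\mathbf B\|\,\|\mathbf C\|\le\int_0^\infty\frac{|g(x)|}{x\sin\omega}dx\le C$$
uniformly in $\tau$. Multiplying $\mathbf C$ by a small constant gives B3. ∎

Root-exponential widths are classical for bounded analytic functions [4]. We need the exact constant for parabolic responses.

**Lemma 5.** *Let $c=\sqrt{\pi\omega(2r+1)}$. The signal $G\mapsto y_r\in L^2(0,T)$ satisfies A1 on every sectorial family, and A2 on $Q_*$.*

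*Proof.* Let $\mathcal A$ consist of the holomorphic functions on $\operatorname{Re}z>0$ that are bounded by $1$ and real on $(0,\infty)$. We first show that, for $p>0$,
$$-\log d_n(\mathcal A)\sim\pi\sqrt{pn}\quad\text{in }L^2((0,1),x^{2p-1}dx).\tag{11}$$

Take $B$ from R3 with an exponent $p'<p$, and call its zeros $x_k$. For $f\in\mathcal A$, apply the residue theorem to $f(z)/[(1+z)B(z)(z-x)]$ on the half-plane. We obtain a real polynomial $\pi_f$ of degree less than $n$ such that, for $0<x<1$,
$$\Big|f(x)-\frac{(1+x)\pi_f(x)}{\prod(x+x_k)}\Big|\le\frac{|B(x)|}{\pi}\int_{\mathbb R}\frac{dt}{|1+it|\,|it-x|}\le C|B(x)|\Big(1+\log\frac1x\Big).$$
Hence $d_n(\mathcal A)\le Ce^{-\pi\sqrt{p'n}}$.

For the reverse bound we use Newman's argument [18]. If $\operatorname{Re}z>0$ and $x>0$, then
$$1\ge\Big|\frac{x-z}{x+\bar z}\Big|\ge\Big|\frac{x-|z|}{x+|z|}\Big|,\qquad\int_0^\infty\log\Big|\frac{x-1}{x+1}\Big|\frac{dx}x=-\frac{\pi^2}2.$$
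Let $\ell=\pi\sqrt{n/p}$, and let $B$ be any Blaschke product of degree at most $n$. The mean of $\log(x^p|B|)$ under $dx/(\ell x)$ on $[e^{-\ell},1]$ is at least
$$-\frac{p\ell}2-\frac{n\pi^2}{2\ell}=-\pi\sqrt{pn}.$$
Apply Jensen's inequality and R4 on this interval. Every function in the complex unit ball is $f_1+if_2$ with $f_1,f_2\in\mathcal A$, so $\sqrt2\,d_n(\mathcal A)\ge\sqrt\ell\,e^{-\pi\sqrt{pn}}$. This proves (11).

Now substitute $z=(t/T)^{\pi/(2\varphi)}$. For $\varphi<\omega$, (10) shows that every $y_r$ has the form $Ct^re^{bt}f(z)$, with $f\in\mathcal A$ and fixed $b,C$. This gives the upper bound on the widths in (11), with $p=(2r+1)\varphi/\pi$.

For $\omega<\varphi<\pi$, Lemma 4 shows that the responses from $Q_*$ include all functions $c_0t^{r+\eta}(1+t)^{-2\eta}f(z)$ with $f\in\mathcal A$. This gives the lower bound, with $p=(2r+1+2\eta)\varphi/\pi$. Let $\varphi\to\omega$ and $\eta\downarrow0$. ∎

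**Lemma 6.** *Let $\gamma$ be given by (3).*

*(a) On a sectorial family, for $0<\gamma_0<\gamma$ and $\|\nu\|\le1$,*
$$\Big\|\int y_{r'}\,d\nu\Big\|_{L^2(0,T')}\le C\Big\|\int y_r\,d\nu\Big\|_{L^2(0,T)}^{\gamma_0}.$$

*(b) For $\gamma_1>\gamma$ and all small $\varepsilon$, some system satisfying B1–B3 has $\|y_r\|_{L^2(0,T)}\le\varepsilon$ and $\|y_{r'}\|_{L^2(0,T')}\ge\varepsilon^{\gamma_1}$.*

*Proof.* (a) Put $y=\int y_r\,d\nu$ and $\varepsilon=\|y\|_{L^2(0,T)}$. For $0<t\le T$, the function $x\mapsto t^{-r}y(tx)$ on $[1/2,1]$ has $L^2$ norm at most $\varepsilon t^{-r-1/2}$. By (10) and Cauchy's estimates, each of its derivatives is bounded uniformly in $t$ and $\nu$. Sobolev interpolation gives, for every $k\ge0$ and $0<\beta<1$,
$$|y^{(k)}(t)|\le Ct^{r-k}(\varepsilon t^{-r-1/2})^\beta.\tag{12}$$
If $r'<r$, take $k=r-r'$ and $\beta=\gamma_0$. The right side is square integrable because $\gamma_0(2r+1)<2r'+1$. If $r'\ge r$, use the boundedness of integration. This proves (a) for $T'\le T$.

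Suppose $T'>T$. For $\varphi<\omega$, write $t=T(\cos w)^{-2\varphi/\pi}$. This maps the strip $|\operatorname{Re}w|<\pi/2$ onto $S_\varphi$, identifies only $w$ and $-w$, and maps the imaginary axis onto $(0,T]$. The function $\chi(t)=1-\frac2\pi|\operatorname{Re}w|$ is continuous on $S_\varphi$, and
$$\chi(t)=\tfrac2\pi\arcsin\big((T/t)^{\pi/(2\varphi)}\big)\qquad(t\ge T).$$
For large $b$, the function $t^{1/2}e^{-bt}y(t)$ is bounded on $S_\varphi$. By (12), its modulus is at most $C\varepsilon^\beta$ on $(0,T]$. The three lines theorem bounds it by $C\varepsilon^{\beta\chi(t)}$ throughout $S_\varphi$.

Take $\beta$ close to $1$ and $\varphi$ close to $\omega$. Then $|y|\le C\varepsilon^{\gamma_0}$ on a complex neighborhood of $[T,T']$. Cauchy's estimates or integration, together with the bound on $(0,T)$, prove (a).

(b) Small multiples of a fixed nonzero system give the exponent $1$.

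If $r'<r$, Lemma 4 supplies $y_r(t)=c_0\tau^rg(t/\tau)$, where $g(t)=t^{r+1}/(1+t)^{r+2}\in L^2(0,\infty)$. Then $y_{r'}=c_0\tau^{r'}g^{(r-r')}(t/\tau)$. As $\tau\downarrow0$, the two norms have exact orders $\tau^{r+1/2}$ and $\tau^{r'+1/2}$. This gives the first exponent in (3).

If $T'>T$, define $w$ and $\chi$ as above, but with $\omega<\varphi<\pi$. The function $\cosh(nw)$ is even in $w$, so it is holomorphic in $t\in S_\varphi$, and its modulus is at most $e^{n\pi/2}$. With $\varepsilon=e^{-n\pi/2}$, Lemma 4 supplies
$$y_r(t)=c_0\,\varepsilon\cosh(nw)\,t^{r+1}(1+t)^{-2}.$$
This response is $O(\varepsilon)$ on $(0,T]$ and positive afterwards. For fixed $T''\in(T,T')$, it is at least $c_0\varepsilon^{\chi(T'')}$ on $[T'',T']$.

If $r'\le r$, then $y_r$ is an iterated integral of $y_{r'}$, so $\|y_{r'}\|\ge c_0\|y_r\|$ in $L^2(0,T')$. If $r'>r$, then $y_{r'}\ge c_0\varepsilon^{\chi(T'')}-C\varepsilon$ on the right half of $[T'',T']$. In both cases $\|y_{r'}\|\ge c_0\varepsilon^{\chi(T'')}$ for large $n$. Take $T''$ close to $T'$ and $\varphi$ close to $\omega$. ∎

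Fix a noise level $\delta>0$ and a laboratory input $u=k_r*\rho$ of exact order $r$. Subject $i$ yields
$$dY_i(t)=y(t;\mathbf q_i,u)\,dt+\delta\,dW_i(t),\qquad0\le t\le T.$$
This is the model of Section 3 with $\theta=\rho*y_r/\delta$. Fix $A>0$, and let $\mathcal U$ be the set of field inputs $v=k_{r'}*\rho'$ on $[0,T']$ with $\|\rho'\|\le A$. Write $H_v$ for the Hellinger distance associated with the field signal $\theta'_v=\rho'*y_{r'}/\delta$.

**Theorem 3.** *Let $Q$ be a sectorial family and $\hat P$ an NPMLE over $\mathcal P(Q)$. Then $\sup_{P_0}\mathbb EH^2(\hat P,P_0)$ is at most (2), and*
$$\sup_{P_0}\ \mathbb E\sup_{v\in\mathcal U}H_v^2(\hat P,P_0)\le m^{-\gamma+o(1)}.\tag{13}$$
*For $Q=Q_*$ both bounds are sharp. The minimax squared Hellinger risk is (2) for the law of a laboratory record. It is $m^{-\gamma+o(1)}$ for the law of the field record under each fixed $v\in\mathcal U$ of exact order $r'$.*

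*Proof.* Convolution with $\rho$ is an isomorphism, so Lemma 5 and Theorem 1 give both claims about (2).

By Lemma 6(a), the pair $\theta,\theta'_v$ satisfies (7) with any exponent below $\gamma$, uniformly in $v\in\mathcal U$. By Lemma 5, A1 also holds uniformly in $v$. Theorem 2 gives $\sup_vH_v\le CH^{\gamma'}$ for every $\gamma'<\gamma$. Jensen's inequality yields (13).

The last lower bound is a two-point argument, as in [9]. Take $G$ from Lemma 6(b), with $\varepsilon$ a small multiple of $m^{-1/2}$. Shrink $G$ if necessary so that $|\theta'_v(G)|\le1$. Under the point masses at $0$ and at $G$, the laws of the whole training sample have Kullback–Leibler divergence at most $1/2$. The two field laws satisfy
$$H_v^2=2\big(1-e^{-|\theta'_v(G)|^2/8}\big)\ge c_0m^{-\gamma_1}.$$
Apply Le Cam's lemma and let $\gamma_1\downarrow\gamma$. ∎

Identifiability is automatic in this setting. The signal $\theta$ is injective by analyticity, so polynomials in its coordinates are dense in $C(Q)$. By (4), $H(P,P_0)=0$ forces $P=P_0$. By compactness, $\hat P$ is therefore consistent in the Prohorov metric for the law of the transfer function.

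We turn to deconvolution. A new subject has parameter $\mathbf q\sim P_0$ and an unobserved input $v\sim\Pi$, where $\Pi$ is a known prior on $\mathcal U$. These are independent of each other and of the training data. We observe only the field record $Z$. Let $\Pi_P(\cdot|Z)$ be the posterior law of $v$ computed with the population law $P$. The *regret* of an estimator of a functional $\Phi(v)$ is its mean squared error minus that of the posterior mean computed with $P_0$.

**Theorem 4.** *In the setting of Theorem 3, the following hold uniformly in $P_0$ and $\Pi$.*

1. $\mathbb EH^2\big(\Pi_{\hat P}(\cdot|Z),\Pi_{P_0}(\cdot|Z)\big)\le m^{-\gamma+o(1)}$.
2. *For measurable $\Phi$ with $|\Phi|\le1$, the posterior mean computed with $\hat P$ has regret at most $m^{-\gamma+o(1)}$.*
3. *Any measurable, data-dependent error band $\mathcal B$ with $\Pi_{\hat P}(\mathcal B|Z)=1-\alpha$ satisfies*
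$$\mathbb E\big|\mathbb P(v\in\mathcal B\mid Z,Y_1,\dots,Y_m)-(1-\alpha)\big|\le m^{-\gamma/2+o(1)}.$$

*For $Q=Q_*$, there are $\Pi$ and $\Phi$ for which every estimator has worst-case regret at least $m^{-\gamma-o(1)}$.*

*Proof.* Condition on the training data. Let $\hat p(v,z)$ and $p(v,z)$ be the joint densities under $\hat P$ and $P_0$. Their Hellinger distance is at most $\sup_vH_v(\hat P,P_0)$, and so is that of their $z$-marginals. Moreover,
$$\sqrt{p(z)}\big(\sqrt{\hat p(v|z)}-\sqrt{p(v|z)}\big)=\sqrt{\hat p(v,z)}-\sqrt{p(v,z)}+\sqrt{\hat p(v|z)}\big(\sqrt{p(z)}-\sqrt{\hat p(z)}\big).$$
The left side of part 1 is thus at most $4\mathbb E\sup_vH_v^2$. Regret equals the expected squared distance to the $P_0$-posterior mean. Parts 2 and 3 follow, since the $L^1$ distance between two densities is at most $2H$.

For the lower bound, let $\Pi$ be uniform on $\{0,v\}$, with $v$ of exact order $r'$, and let $\Phi$ be the indicator of $v$. Use the two populations from the proof of Theorem 3, and write $\vartheta=\theta'_v(G)$. The two posterior means are $1/2$ and the logistic function of $\langle\vartheta,Z\rangle-|\vartheta|^2/2$. On the event $\langle\vartheta,Z\rangle\ge|\vartheta|$, they differ by at least $c_0|\vartheta|$, and both marginal densities of $Z$ relative to pure noise are at least $1$. This event has a fixed positive probability under pure noise. The two training laws have overlap at least $1/2$. Hence the two regrets sum to at least $c_0|\vartheta|^2\ge c_0m^{-\gamma_1}$. ∎

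## 7 Application to the Transdermal Transport of Alcohol

In (1), allow all measurable coefficients with $A^{-1}\le q_1,q_3\le A$ and $0\le q_2,q_4,q_5\le A$, where $A\ge1$. Take $\mathcal H=L^2((0,1),q_3\,d\xi)$, $\mathcal V=H^1(0,1)$, and
$$a(\chi,\psi)=\int_0^1(q_1\chi'\psi'+q_4\chi\psi)\,d\xi+q_5\chi(0)\psi(0),\qquad\mathbf B\psi=q_2\psi(1),\qquad\mathbf C\psi=\psi(0).$$
Assumptions B1–B3 hold with $\omega=\pi/2$, $\lambda=0$ and $M$ depending only on $A$. Let $Q$ be any compact subset of the closure of the resulting transfer functions. This covers the two-parameter model of [1], as well as skin with any number of random layers.

Since the sensor is separated from the input, high frequencies are strongly damped.

**Lemma 7.** *For every integer $N\ge0$, the set $\{s^NG(s):G\in Q\}$ is a sectorial family with $\omega=\pi/2$.*

*Proof.* We use Davies' exponential weights [8]. Let $s=1+z$ with $|\arg z|\le\pi/2+\varphi$ and $\varphi<\pi/2$. Let $a_s$ be the complexified form $a+s(\cdot,\cdot)_{\mathcal H}$. Then
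$$|a_s(\psi,\psi)|\ge c_0\big(\|\psi\|_{H^1}^2+|z|\,\|\psi\|_2^2\big).$$
For $b>0$, direct differentiation gives
$$\big|a_s(e^{b\xi}\psi,e^{-b\xi}\psi)-a_s(\psi,\psi)\big|\le A\big(2b\|\psi\|_{H^1}\|\psi\|_2+b^2\|\psi\|_2^2\big).$$
If $b$ is a small fixed multiple of $\sqrt{|z|}$, half of the first lower bound survives for the weighted form. For $\psi=e^{-b\xi}x_s$, the weighted form equals $q_2e^{-b}\overline{\psi(1)}$. Hence $\|\psi\|_{H^1}\le Ce^{-b}$, and $|G(s)|=|\psi(0)|\le Ce^{-c_0\sqrt{|z|}}$. ∎

We now use discrete readings and subject-specific inputs, as in [1]:
$$Y_{k,i}=y(k\tau;\mathbf q_i,u_i)+e_{k,i},\qquad k=1,\dots,n,\quad i=1,\dots,m,\quad\tau=T/n.$$

**C1. (Inputs)** The $u_i$ are observed, i.i.d. with a fixed law, and independent of the $\mathbf q_i$. They satisfy $\|u_i\|_{L^2(0,T)}\le A$ and have some exact order with positive probability.

**C2. (Readings)** The errors are i.i.d. $N(0,\delta^2/\tau)$ with $\delta$ fixed, and are independent of the inputs and parameters. For some fixed $\varrho>0$, we have $n\ge m^\varrho$.

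Field records are sampled in the same way on $[0,T']$. We now take $\mathcal U$ to be the whole ball of radius $A$ in $L^2(0,T')$.

**Theorem 5.** *Under C1 and C2, every NPMLE over $\mathcal P(Q)$ computed from these readings satisfies (13) and parts 1–3 of Theorem 4, with $\gamma$ replaced by*
$$\gamma_*=\tfrac2\pi\arcsin\big(\min\{1,T/T'\}\big).$$
*In particular, if $T'\le T$, the deconvolution regret is at most $m^{-1+o(1)}$ and the coverage error is at most $m^{-1/2+o(1)}$.*

*Proof.* Let $h$ be the impulse response, so that $y=u*h$. For every $N\ge1$, $h$ is the response $y_{N-1}$ of $s^NG$. By Lemma 7, (10) and Cauchy's estimates, each derivative of $h$ vanishes at $0$ and is uniformly bounded on bounded intervals. By Lemma 5, $h$ satisfies A1 on $(0,T)$ and on $(0,T')$. Every signal below is the image of $h$ under an operator of uniformly bounded norm. So A1 holds uniformly in $n$, $u$ and $v$.

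*Step 1: the laboratory rate.* The normalized signal is $\theta_u=S_uh$, where
$$S_uf=\big(\sqrt\tau\,(u*f)(k\tau)/\delta\big)_{k\le n},\qquad\|S_u\|\le\sigma:=A\sqrt T/\delta.$$
Start from a continuous record $Y^0$ with signal $\sigma h$. Draw $u$, apply $S_u/\sigma$ to $Y^0$, and add independent $N(0,I-S_uS_u^*/\sigma^2)$ noise. The result has the law of a normalized record $(u,Y)$.

The density of $(u,Y)$ relative to its law with zero signal is therefore the conditional expectation of $L_P(Y^0)$ given $(u,Y)$, taken with zero signal. By convexity, conditional expectation maps brackets to brackets of no greater Hellinger size. The bracket inequalities hold for all $P$ in a class simultaneously, because the density is continuous in $P$ and $\mathcal P(Q)$ is separable. So (6) still holds. Writing $\Gamma$ for the law of $u$, R1 gives
$$\mathbb E\int H_u^2(\hat P,P_0)\,d\Gamma(u)\le m^{-1+o(1)}\quad\text{uniformly in }n.\tag{14}$$

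*Step 2: from readings to curves.* Fix an integer $l\ge1/\varrho$. The functions $u*h$ have uniformly bounded $l$th derivatives. For $n\ge l$, piecewise polynomial interpolation through $l$ neighboring nodes gives linear maps $I_n:\mathbb R^n\to L^2(0,T)$ with
$$\|I_n\|\le C,\qquad\|I_n\theta_u-u*h/\delta\|_2\le C\tau^l\le C/m.$$
Apply Theorem 2 with $\gamma=1$ to $\theta_u$ and $I_n\theta_u$. By convexity, changing a signal by at most $C/m$ moves each mixture by at most $C/m$ in Hellinger distance. So the distance $\tilde H_u$ for the continuous signal $u*h/\delta$ satisfies
$$\tilde H_u\le C_\eta\big(H_u^{1-\eta}+1/m\big)\qquad(0<\eta<1).\tag{15}$$

*Step 3: from the laboratory to the field.* Every input of exact order belongs to one of the closed sets
$$U_{r,j}=\{u:\|k_r*f\|_2\le j\|u*f\|_2\text{ for all }f\in L^2(0,T)\},$$
with integers $r\ge0$ and $j\ge1$. By C1, one of these sets has positive probability.

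Apply Lemma 6(a) to the family $s^NG$, with laboratory order $r+N$ and field order $N-1$. The two responses are $k_r*h$ and $h$. The first term in (3) becomes $(2N-1)/(2r+2N+1)$, which tends to $1$ as $N\to\infty$. Hence, for every $\gamma_0<\gamma_*$, every $u\in U_{r,j}$ and $\|\nu\|\le1$,
$$\Big\|\int h\,d\nu\Big\|_{L^2(0,T')}\le C\Big\|\int u*h\,d\nu\Big\|_{L^2(0,T)}^{\gamma_0}.$$
Each sampled field signal is the image of $h$ under an operator of norm at most $A\sqrt{T'}/\delta$. Theorem 2 gives $\sup_vH_v\le C\tilde H_u^{\gamma'}$ for every $\gamma'<\gamma_*$.

Insert (15), square, and average over $u\in U_{r,j}$. Then (14) and Jensen's inequality prove (13) with $\gamma_*$. Parts 1–3 of Theorem 4 used only (13). ∎

## 8 Discussion and Concluding Remarks

Over the full class $Q_*$, the lower bounds for the exponent (3) use populations that consist of a single system. An arbitrary distribution of infinite dimensional coefficients therefore costs nothing in the exponent. For the laboratory law, its cost over the parametric rate is the subpolynomial factor in (2). The upper bounds also support the observation in [1] that the mixed effects estimator needed no regularization.

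Formula (3) bears on the design of laboratory sessions. For general symmetric systems, training on a ramp and predicting a step gives $\gamma=1/3$. Doubling the time horizon also gives $\gamma=1/3$. For the skin model, Theorem 5 shows that there is no loss in the exponent when the laboratory session lasts as long as the field episode, whatever the shape of the field input.

These results have limits. They are asymptotic in $m$, for Gaussian noise of known level and fixed total precision per record, and the constants depend on that precision. The support of $P_0$ must lie in the set $Q$ over which the likelihood is maximized. The deconvolution statements assume that the input follows the stated prior and is independent of the skin. The lower bounds concern $Q_*$, and we do not claim that $\gamma_*$ is optimal for (1) when $T'>T$. Finally, a numerical approximation inherits the upper bounds if its exact log-likelihood is within $1$ of the maximum, but we have not bounded the cost of computing one.
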